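# An even-moment formula for honest inference on related densities and their dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models for related densities learn how much the samples vary, and use the answer to shrink estimates and report uncertainty. We determine how small the reported uncertainty can be if it must be honest, meaning valid uniformly over a nonparametric model. We consider $k\le e^{\sqrt n}$ samples of size $n$ from bounded densities. The model is convex, has polynomially small tails and, like the loss, treats the multiscale coefficients within each level symmetrically. Up to logarithmic factors and a remainder of order $1/(nk)$, the optimal diameter of a confidence set is given by one formula in the truncated even moments of the coefficients. A single set attains the formula at every truth, and no honest set improves on it uniformly over truths with no larger ordered coefficients.

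In Hölder models we obtain three consequences, again up to logarithmic factors. Polynomially many samples suffice to certify $L^p$ dispersion at its true size, down to $n^{-1/2}$, exactly when the finite exponent $p$ is an even integer. For every finite $p$, we find the number of samples needed for honest adaptation to smoothness. For $1\le p\le2$, we determine what is gained by learning the dispersion separately at each location and scale.

## 1 Introduction

A study that records one sample for each of many patients, tissues or genomic sites raises two linked questions. How different are the underlying distributions? How accurately is each one known after information has been shared? Shrinkage suppresses features that are too faint to be seen in one sample. An error bar around a shrinkage estimate is therefore a claim about the amount of variation lying below the noise.

Bayesian nonparametric models answer both questions through a hierarchical prior (Müller et al., 2004; Teh et al., 2006; Rodríguez et al., 2008). Christensen and Ma (2020) make the variation itself an infinite-dimensional parameter. Their hierarchical adaptive Pólya tree has a concentration parameter at every node of a recursive partition. These parameters set the amount of shrinkage and yield a dispersion function. The authors prove weak consistency for a fixed number of samples, and Horiguchi et al. (2023) give estimation rates in a related Gaussian model. These results leave open which statements about fine-scale variation the data can support.

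Even for one sample, the known answers depend on the loss. Honest intervals and bands cannot adapt to unknown smoothness (Low, 1997). Honest $L^2$ balls can adapt within a limited range (Baraud, 2004; Robins and van der Vaart, 2006; Bull and Nickl, 2013). Carpentier (2013) treats $L^p$ losses over Sobolev-type classes matched to the loss. Wider adaptation is possible when troublesome truths are removed from the model (Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Szabó et al., 2015). A separate literature studies tests of approximate equality (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025).

We show that one quantity governs both confidence sets and tests of approximate equality, up to logarithmic factors. At each level of the partition, truncate the coefficients at the noise level and compute their even moments. Then take the largest perturbation, in the given loss, whose even moments exceed these by no more than sampling error. Its size is the optimal honest diameter. This holds for bounded densities, for $1\le k\le e^{\sqrt n}$, and for the symmetric models and losses of Section 2.2. Optimality is in the worst case over truths whose ordered coefficients are no larger than the given ones, and the upper bound has a remainder of order $1/(nk)$.

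The formula shows that the benefit of additional samples depends sharply on how dispersion is measured. Suppose the deviations from the common density have Hölder smoothness $s$, and let $\rho=n^{-s/(2s+1)}$. If the $L^p$ dispersion is at most $b\in[n^{-1/2},\rho]$, then polynomially many samples certify a bound of order

$$
b\,(\rho/b)^{\omega(p)},\qquad \omega(p)=\frac{(2m-p)(p-2m+2)}{2p},\quad m=\lceil p/2\rceil . \tag{1}
$$

Up to powers of $\log(nk)$, no honest method does better in the worst case for any $k\le e^{\sqrt n}$. The exponent vanishes at even $p$ and equals $1/2$ for total variation.

Section 2 sets up the problem and compares it with earlier work. Section 3 constructs the confidence set, and Section 4 states the main theorems. Section 5 applies them to testing, adaptation and the dispersion function. Section 6 discusses their limits. Proofs are in the supplementary material.

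## 2 Model

### 2.1 Reviewing the multiscale decomposition

We observe $k$ independent samples. The $i$th consists of $n$ independent draws from a density $q_i$ with respect to a probability measure $Q_0$. Write $\mathbf q=(q_1,\dots,q_k)$ and $\bar q=k^{-1}\sum_iq_i$. The densities are fixed, so coverage statements also hold under any population law supported on the model.

Take a recursive partition that generates the $\sigma$-field and cuts each node $A$ into children $A_0,A_1$ of equal $Q_0$-mass. Let $\mathcal A_M$ be the level with $M$ nodes, and put $\psi_A=\mathbf 1_{A_0}-\mathbf 1_{A_1}$. A bounded density has the $L^2$ expansion

$$
q=1+\sum_M\sum_{A\in\mathcal A_M}a_A(q)\psi_A,\qquad a_A(q)=M\int q\psi_A\,dQ_0 .
$$

If $Q$ is the corresponding distribution and $\theta(A)=Q(A_0)/Q(A)$ is its Pólya tree split, then $a_A(q)=MQ(A)\{2\theta(A)-1\}$.

We use only the following properties, with a constant $C_0$.

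**(B)** The functions $1$ and $\psi_A$ form an orthogonal basis. The index $M$ runs over the powers of a fixed integer in $[2,C_0]$, and $M\le|\mathcal A_M|\le C_0M$. For $A\in\mathcal A_M$, we have $\int\psi_A^2\,dQ_0=1/M$ and $|\psi_A|\le C_0$. The set where $\psi_A\neq0$, called its support, has measure at most $C_0/M$ and meets at most $C_0$ supports of that level.

Periodized Daubechies wavelets on $[0,1]^d$ also satisfy (B). For sufficiently regular wavelets, coefficient decay $M^{-s}$ corresponds to Hölder–Zygmund smoothness $sd$.

Fix non-empty sets of nodes $\mathcal B_M\subseteq\mathcal A_M$. We use all nodes except in Section 5.3. Our target $\beta=(\beta_M)$ is one of two arrays.

| Array | Entries of $\beta_M$, for $A\in\mathcal B_M$ | Dimension $D_M$ | Noise level $\sigma_M$ |
|---|---|---|---|
| Common, $k\ge1$ | $a_A(\bar q)$ | $\lvert\mathcal B_M\rvert$ | $\sqrt{M/(nk)}$ |
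| Idiosyncratic, $k\ge2$ | $a_A(q_i-\bar q)$, $i\le k$ | $k\lvert\mathcal B_M\rvert$ | $\sqrt{M/n}$ |

The common array with $k=1$ is the classical one-sample problem. We drop the subscript from $D_M$ and $\sigma_M$ when the level is clear.

### 2.2 Symmetric models and losses

A set or norm on $\mathbb R^D$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We use the normalized norms $|x|_p=(D^{-1}\sum_i|x_i|^p)^{1/p}$.

**(M)** For each $M$, a non-empty, closed, convex, symmetric set $K_M\subseteq[-L,L]^D$ is given. The model $\mathcal Q$ consists of all $\mathbf q$ with $q_i\le B$ for every $i$ and $\beta_M\in K_M$ for every $M$. Here $B\ge2$.

**(L)** The loss is a seminorm $\|\cdot\|$ on arrays, allowed to be infinite. There are symmetric norms $\phi_M$ such that $\|y\|\le C_0\sum_M\phi_M(y_M)$ for every $y$, and $\|y\|\ge\phi_M(y_M)/C_0$ if $y$ vanishes outside level $M$. For some $s>0$, we have $\phi_M\le LM^{-s}$ on $K_M$.

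When the target is the idiosyncratic array, no smoothness is assumed of $\bar q$.

The *$L^p$ loss* is the $L^p$ norm of the function with the given coefficients. In the idiosyncratic case we average $p$th powers over the samples, so that $\|\beta\|$ is the dispersion

$$
\Delta_p=\Big(\frac1k\sum_{i=1}^k\|q_i-\bar q\|_{L^p}^p\Big)^{1/p}.
$$

Hölder's inequality and the bounded overlap in (B) give

$$
c\sup_M|\beta_M|_p\le\|\beta\|\le C\sum_M|\beta_M|_p . \tag{2}
$$

We may therefore take $\phi_M=|\cdot|_p$, after enlarging $C_0$.

The *Hölder model* has $K_M=[-LM^{-s},LM^{-s}]^D$. Besov balls, defined by bounds on $|\beta_M|_r$, are covered whenever the tail condition in (L) holds.

A random set $\mathcal C$ of arrays is *honest* if $P_{\mathbf q}(\beta\in\mathcal C)\ge1-\delta$ for all $\mathbf q\in\mathcal Q$. A statistic $U$ is an *honest bound* if $P_{\mathbf q}(\|\beta\|\le U)\ge1-\delta$ for all such $\mathbf q$. Procedures may be randomized.

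Throughout, we assume

$$
0<\delta\le1/5,\qquad n\ge n_0,\qquad k\le e^{\sqrt n},
$$

and write $\ell=\log(enk)$ and $\bar M=(nk)^{1/s}$. The constants $c,C,n_0$ depend only on $\delta,s,L,B,C_0$ and on the exponents named in a statement.

### 2.3 The moment hull

For $j\ge1$, define

$$
\mu_{M,j}=\frac1D\sum_i\min(|\beta_{M,i}|,\sigma)^{2j},\qquad u_{M,j}=\mu_{M,j}+\frac{\sigma^{2j}}{\sqrt D},
$$

where the sum is over the entries of $\beta_M$. The *moment hull* of level $M$ is

$$
\mathcal H_M(\beta)=\big\{y\in K_M:\ |y|_\infty\le\sigma,\quad |y|_{2j}^{2j}\le u_{M,j}\ \text{ for all }j\ge1\big\}.
$$

Our formula is

$$
H(\beta)=\max_{M\le\bar M}\ \max_{y\in\mathcal H_M(\beta)}\phi_M(y). \tag{3}
$$

The hull contains the truncated vector $|\beta_M|\wedge\sigma$, which is the error of ideal thresholding. It can also contain much larger vectors. These represent errors that the data cannot rule out.

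Write $x'\preceq x$ if each ordered absolute value of $x'$ is at most the corresponding one of $x$. For arrays, $\beta'\preceq\beta$ means that this holds at every level. Symmetric norms are monotone in this order, and symmetric convex sets are closed under decreasing it.

### 2.4 Comparison to existing results

The ingredients of our argument have a history. Estimating the error of a preliminary estimator on fresh data is the method of Robins and van der Vaart (2006). The special role of even exponents in norm estimation, and moment matching by duality, are due to Lepski et al. (1999); see also Ingster (2001) and Cai and Low (2011). Armstrong et al. (2022) use estimated even moments to calibrate empirical Bayes intervals for normal means. The present results add three things.

1. **A formula for every coefficient profile.** Earlier rates concern particular classes and losses. We match each moment at a separately chosen magnitude, which makes one lower bound apply to all profiles and all losses satisfying (L).

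2. **Tolerance for many samples and every finite $p$.** Canonne et al. (2022) and Kania et al. (2025) find the square-root interpolation that appears in (1) at $p=1$, for one or two samples. The latter also study other $\ell_p$ norms and show that this regime is absent for even $p$. They resolve small additive gaps between the hypotheses, which we do not. We know of no earlier matching bounds for non-even $p>2$ or for a growing number of samples.

3. **New obstructions to adaptation.** The usual lower bounds test a single function against rough alternatives. Section 5.2 shows that this can give the wrong range of adaptation, even when $k=1$.

## 3 Inference and computation

From each sample keep a Poisson$(n/2)$ number of observations. If any of these counts exceeds $n$, return the set of all arrays. Otherwise divide the retained observations at random into three parts. Apart from the exceptional event, the parts are independent Poisson processes with intensities $nq_i/6$. For the common array, merge the $k$ samples within each part. The third part is used only in Theorem 2.

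A Poisson process of intensity $n'q$ gives the unbiased estimate

$$
Y_A=\frac M{n'}\sum_X\psi_A(X)
$$

of $a_A(q)$, with variance at most $BM/n'$. Estimates at nodes with disjoint supports are independent. Put $J=\lceil\log(eD)\rceil$, so that $J\le C\ell$ when $M\le\bar M$. The construction has three steps, with sufficiently large constants $C_1$ and $C_2$.

1. *Shrinkage.* At levels with $M\le\bar M$ and $\sigma\le1$, estimate $\beta_M$ without bias from the first part and soft-threshold at $C_1\ell\sigma$. Estimate all other levels by zero. In the idiosyncratic case, subtract the average over samples at each node. Call the result $\hat\beta$, and let $\eta=\beta-\hat\beta$.

2. *Moments of the error.* For each $M\le\bar M$ and $j\le J$, divide the second part at random into $2j$ pieces. In the common case, each piece gives an unbiased estimate of $\eta_A$. In the idiosyncratic case, each gives one of $\eta_{iA}-\eta_{i'A}$ for $i\ne i'$. Multiply the $2j$ estimates. Let $T_{M,j}$ be the average of these products over nodes and, where relevant, over pairs.

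3. *The confidence set.* Let $\hat{\mathcal C}$ consist of the arrays $\hat\beta+y$ such that $y_M\in2K_M$ for all $M$ and, for $M\le\bar M$ and $j\le J$,

$$
|y_M|_\infty\le C_2\ell\sigma,\qquad |y_M|_{2j}^{2j}\le T_{M,j}+\frac{(C_2\ell^{3/2}\sigma)^{2j}}{\sqrt D}. \tag{4}
$$

The set is convex and adds $O(\ell^2)$ inequalities to those of the model. It depends on the loss only through the constants in (L). Differencing removes the unknown common density exactly.

## 4 Theoretical results

**Theorem 1** (Even-moment formula). *Assume (B), (M), (L) and the standing conditions on $\delta,n,k$. For either array, the following hold.*

*(a) For every $\mathbf q\in\mathcal Q$, with probability at least $1-\delta$,*

$$
\beta\in\hat{\mathcal C}\qquad\text{and}\qquad \operatorname{diam}\hat{\mathcal C}\le C\{\ell^{5/2}H(\beta)+(nk)^{-1}\}.
$$

*On this event, $\hat U=\sup_{y\in\hat{\mathcal C}}\|y\|$ lies between $\|\beta\|$ and $\|\beta\|+\operatorname{diam}\hat{\mathcal C}$.*

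*(b) Let $\mathcal C$ be any honest set, and let $\beta$ be any array with $\beta_M\in K_M$ for all $M$. There is $\mathbf q'\in\mathcal Q$, with array $\beta'\preceq\beta$, such that*

$$
P_{\mathbf q'}\{\operatorname{diam}\mathcal C\ge c\,\ell^{-5/2}H(\beta)\}\ge1/2 .
$$

*The same holds with any honest bound $U$ in place of $\operatorname{diam}\mathcal C$.*

**Remark 1.** Consider any class of arrays with levels in the $K_M$ that is closed under decreasing $\preceq$. The smallest diameter that an honest set can guarantee over this class, with probability $1-\delta$, is the supremum of $H$ over the class, up to the stated factors and remainder. The same set $\hat{\mathcal C}$ achieves this for all such classes.

**Remark 2.** Adding the sets for the two arrays, each at level $1-\delta/2$, gives a set for $\mathbf q$. The proof of (b) uses only truths whose other array vanishes. In $L^p$ loss, the formula for $\mathbf q$ is therefore the sum of the two formulas.

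In the Hölder model the inner maximum in (3) has a closed form. Fix a level, and put

$$
\bar a=\min(LM^{-s},\sigma),\qquad u_0=1+D^{-1/2},\qquad u_j=u_{M,j},\qquad v_j=\min_{0\le i\le j}u_i\,\bar a^{2(j-i)}.
$$

Call a pair $(a,f)\in[0,\bar a]\times[0,1]$ *feasible* if $fa^{2j}\le u_j$ for all $j\ge1$. It represents a fraction $f$ of coefficients of size $a$.

**Proposition 1** (Interpolation between even moments). *In the Hölder model, let $1\le p<\infty$, $m=\lceil p/2\rceil$ and*

$$
V=v_{m-1}^{\,m-p/2}\,v_m^{\,p/2-m+1}.
$$

*Then the maximum of $|y|_p^p$ over $\mathcal H_M(\beta)$ and the maximum of $fa^p$ over feasible pairs both lie in $[V/4,V]$.*

Theorem 1 allows coefficients to be rearranged across samples and locations. A nodewise concentration parameter exploits more structure, since the samples may vary in the same places. For the idiosyncratic array, define the *dispersion profile* $d_M=(d_A)_{A\in\mathcal A_M}$ by

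$$
d_A^2=\frac1k\sum_{i=1}^k\min(|\beta_{iA}|,\sigma_M)^2 .
$$

**Theorem 2** (Nodewise dispersion). *Consider the idiosyncratic array in the Hölder model, with $L^p$ loss and $1\le p\le2$. Put*

$$
G(\beta)=\max_{M\le\bar M}\Big\{|d_M|_p+\big|d_M\wedge k^{-1/4}\sigma_M\big|_2\Big\}+(n\sqrt k)^{-2s/(4s+1)} .
$$

*(a) There is an honest set whose diameter is at most $C\ell^{5/2}G(\beta)$ with probability at least $1-\delta$, at every truth in $\mathcal Q$.*

*(b) For every honest set and every truth in $\mathcal Q$, there is a truth in $\mathcal Q$ with profile $d'\preceq d$ at which the diameter is at least $c\ell^{-5/2}G(\beta)$ with probability at least $1/2$.*

**Remark 3.** Since $d_A\le LM^{-s}$, we have

$$
G(\beta)\le\max_M|d_M|_p+C(n\sqrt k)^{-s/(2s+1)}.
$$

With enough samples, total variation error can thus be certified at the spatial average of the nodewise standard deviations. Corollary 1 below shows that, in general, it cannot be certified at the mean absolute deviation.

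## 5 Methodological applications

### 5.1 Testing whether samples are similar

Related samples are rarely identical, so a natural null hypothesis is $\Delta_p\le b$. Let $r_p(b)$ be the infimum of the $r$ for which some test separates $\Delta_p\le b$ from $\Delta_p\ge r$, with both errors at most $\delta$ throughout the Hölder model. Recall $\rho=n^{-s/(2s+1)}$ and the exponent $\omega(p)$ in (1). The symbol $\approx$ denotes agreement within a factor $C\ell^{5/2}$.

**Corollary 1** (Parity law). *Let $k\ge2$, $1\le p<\infty$ and $0\le b\le\rho$. Then*

$$
r_p(b)\ge c\,\ell^{-5/2}\,b^{1-\omega(p)}\rho^{\omega(p)} .
$$

*If $b\ge n^{-1/2}$ and $k\ge n^{\lceil p/2\rceil/s}$, then $r_p(b)\approx b^{1-\omega(p)}\rho^{\omega(p)}$. If $p\le2$, then without these two extra conditions,*

$$
r_p(b)\approx b^{p/2}\rho^{1-p/2}+(n\sqrt k)^{-2s/(4s+1)} .
$$

In total variation, additional samples improve a test of exact equality polynomially. For a test of similarity, the improvement is at most logarithmic once the separation has reached $\sqrt{b\rho}$.

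### 5.2 Adapting to unknown smoothness

Take the Hölder model with $L=1$ and $L^p$ loss. For $t>s$, call a truth *$t$-smooth* if $|\beta_M|_\infty\le M^{-t}$ at every level. The usual estimation rate for such truths is $n^{-t/(2t+1)}$. Define

$$
\Gamma=\max\left\{\frac{2(p-1)}{2s+1},\ \ \max_{\substack{i=0,1,2,\dots\\ 2i(2t+1)<p}}\frac{(2i+1)(p-2i)+4it(p-2i-2)}{s(p-2i)+2it}\right\}.
$$

**Corollary 2** (Number of samples needed). *Let $1\le p<\infty$. Consider either one density, with $\kappa=0$, or the idiosyncratic array of $k=\lceil n^\kappa\rceil$ densities, with $\kappa>0$. If*

$$
(t-s)\Gamma\le1+(2t+1)\kappa, \tag{5}
$$

*then $\operatorname{diam}\hat{\mathcal C}\le C\ell^{5/2}n^{-t/(2t+1)}$ with probability at least $1-\delta$ at every $t$-smooth truth.*

*If (5) fails, there is $\varepsilon>0$ such that, for all large $n$, every honest set has diameter at least $n^{\varepsilon-t/(2t+1)}$ with probability at least $1/2$ at some $t$-smooth truth.*

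For $p\le2$ we have $\Gamma=1/s$, and $\kappa=0$ gives the familiar range $t\le2s$. The first term of $\Gamma$ and the term $i=0$ are the obstructions already present at $\beta=0$. The terms $i\ge1$ arise because many small coefficients can hide a few larger ones from the first $2i$ moments.

These terms matter even for one sample. With $s=1/4$ and $p=6$, the obstructions at zero allow $t\le2/5$. The range given by (5) is $t\le(\sqrt3-1)/2$.

### 5.3 Inference at a point

Use the Pólya tree basis, and let $\mathcal B_M$ consist of the node $A_M(x)$ containing a point $x$. In the Hölder model the series for $q_i(x)-\bar q(x)$ converges. Take as loss its root mean square over $i$. Then $\|\beta\|$ is the cross-sample standard deviation at $x$, a finite-collection version of the dispersion function.

Here $D=k$, and Proposition 1 gives

$$
H(\beta)\asymp\max_{M\le\bar M}d_{A_M(x)}+(n\sqrt k)^{-s/(2s+1)} .
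$$

The first term is the ideal local error. The second is the cost of honesty, and it decreases polynomially in $k$. By Markov's inequality, a covering set of diameter $r$ gives intervals of half-length $r/\sqrt\alpha$ that contain all but a fraction $\alpha$ of the values $q_i(x)-\bar q(x)$.

## 6 Discussion

For symmetric models and losses, even moments determine how much variation below the noise can be excluded, up to logarithmic factors. For $L^p$ losses with $p\le2$ in Hölder models, second moments suffice. This supports the use of one dispersion parameter per node. For larger $p$, the formula involves higher moments.

The lower bounds hold at some truth dominated by the given one, and need not hold at the given truth itself. The logarithmic powers have not been optimized. They cannot be removed entirely: in supremum loss $H\asymp\rho$ for one Hölder density, whereas the optimal width is $(\log n/n)^{s/(2s+1)}$.

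We have assumed equal sample sizes and a known model. We have not shown that any particular posterior attains the formula, although the lower bounds apply to every honest credible set.

## Supplementary material

### S1: Proof of the upper bound

**Proof of Theorem 1(a).** The probability that some Poisson count exceeds $n$ is at most $ke^{-cn}\le\delta/4$. We may therefore work with exact Poisson processes. There are $O(\ell)$ levels with $M\le\bar M$, and the logarithm of their total number of entries is $O(\ell)$.

*The error of the centre.* When $\sigma\le1$, each $Y_A$ has variance at most $C\sigma^2$ and summands bounded by $C\sigma^2\le C\sigma$. Bernstein's inequality and a union bound show that, for large $C_1$, all the unbiased estimates in step 1 are within $C_1\ell\sigma$ of their targets with probability at least $1-\delta/4$. Condition on an outcome of the first part for which this holds.

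A soft-thresholded entry then lies between zero and its target, and within $2C_1\ell\sigma$ of the target, as in Donoho (1995). When $\sigma>1$, the estimate is zero and the target is bounded by $L$. In both cases, before recentring, the error is bounded entrywise by

$$
\min\{|\beta|,\ C\ell\,(|\beta|\wedge\sigma)\}. \tag{6}
$$

Recentring subtracts from the error an average of permutations of itself. Hence, for $M\le\bar M$,

$$
\eta_M\in2K_M,\qquad |\eta_M|_\infty\le C\ell\sigma,\qquad |\eta_M|_{2j}^{2j}\le(C\ell)^{2j}\mu_{M,j}. \tag{7}
$$

For $M>\bar M$, we have $\eta_M=\beta_M\in K_M$.

*The moment estimates.* The $2j$ factors in each product are independent. In the common case, it follows that $\mathbb ET_{M,j}=|\eta_M|_{2j}^{2j}$. In the idiosyncratic case, $\mathbb ET_{M,j}$ is the average of $(\eta_{iA}-\eta_{i'A})^{2j}$. Since $\sum_i\eta_{iA}=0$, Jensen's and Minkowski's inequalities give, in both cases,

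$$
|\eta_M|_{2j}^{2j}\le\mathbb ET_{M,j}\le4^j|\eta_M|_{2j}^{2j}. \tag{8}
$$

Each factor has mean at most $C\ell\sigma$ in absolute value and variance at most $Cj\sigma^2$. Each product therefore has second moment at most $(C\ell\sigma)^{4j}$.

An average over all pairs is a convex combination of averages over $\lfloor k/2\rfloor$ disjoint pairs. Each of the latter, like the average in the common case, has at least $cD$ terms. Each term is correlated with at most $C_0$ terms. Thus

$$
\operatorname{Var}T_{M,j}\le(C\ell\sigma)^{4j}/D .
$$

By Chebyshev's inequality, the probability that $T_{M,j}$ differs from its mean by more than the last term in (4) is at most $\{C/(C_2\sqrt\ell)\}^{4j}$. For large $C_2$, the sum over $j$ and $M$ is at most $\delta/4$. Outside these events, (7) and (8) show that $\beta\in\hat{\mathcal C}$.

*The diameter.* On the same event, every $y$ allowed by (4) satisfies

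$$
|y_M|_{2j}^{2j}\le(C\ell)^{2j}\mu_{M,j}+2(C_2\ell^{3/2}\sigma)^{2j}D^{-1/2}\qquad(j\le J).
$$

For large $C$, the vector $y_M/(C\ell^{3/2})$ therefore belongs to $K_M$, satisfies the hull constraints for $j\le J$, and has entries bounded by $\sigma/e$. The last property implies the constraints for $j>J$, because $e^{-2j}\le D^{-1/2}$. Consequently $\phi_M(y_M)\le C\ell^{3/2}H(\beta)$.

Sum over the $O(\ell)$ levels with $M\le\bar M$. By (L), the remaining levels contribute at most $C\bar M^{-s}=C/(nk)$. ∎

### S2: Proof of the lower bound

We give the procedure Poisson processes of intensities $2nq_i$ and apply it to $n$ points from each. This changes every probability by at most $ke^{-cn}\le0.01$.

Fix a level. By (B), there is a set $\mathcal B'\subseteq\mathcal B_M$ of at least $|\mathcal B_M|/C_0$ nodes with disjoint supports. Start from densities equal to $1$, and define *slots* as follows.

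- For the common array, a slot is a node $A\in\mathcal B'$. Giving it the value $\xi$ adds $\xi\psi_A$ to every density.
- For the idiosyncratic array, a slot is such a node together with a pair of samples $(2i-1,2i)$. Giving it the value $\xi$ adds $\xi\psi_A$ to the first density and $-\xi\psi_A$ to the second.

There are $D'$ slots, with $cD\le D'\le D$. Each fills one or two entries of the array with absolute value $|\xi|$, and the other array vanishes. If all values are at most $1/(2C_0)$ in absolute value, the densities lie in $[1/2,3/2]$.

The data in different slots are independent. Since $\int\psi_A\,dQ_0=0$, the likelihood ratio $\Lambda_\xi$ of a slot against the value zero is a product of factors $1\pm\xi\psi_A(X)$. The Poisson product formula gives

$$
\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=\exp(c_*\xi\xi'/\sigma^2), \tag{9}
$$

with $c_*=2$ for the common array and $c_*=4$ for the idiosyncratic array.

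Let $\mathbf 1_S$ be a vector with $S$ entries equal to one and the rest zero. Symmetry and the triangle inequality give $\phi_M(\mathbf 1_S)\le\lceil S/R\rceil\,\phi_M(\mathbf 1_R)$.

**Lemma 1** (Unknown signs). *Suppose $R$ slots hold $\pm a$ with independent uniform signs, where $0<a\le\sigma/8$, and all other slots are fixed. Every set $\mathcal C$ based on the data satisfies*

$$
P\{\beta\in\mathcal C,\ \operatorname{diam}\mathcal C<a\,\phi_M(\mathbf 1_R)/(2C_0)\}\le e^{-R/32}.
$$

*Proof.* Two sign patterns differing in at least $R/4$ places are at distance at least $a\phi_M(\mathbf 1_R)/(2C_0)$. The patterns in a set of smaller diameter thus lie in one Hamming ball of radius less than $R/4$. By Hoeffding's inequality, this ball contains at most a fraction $e^{-R/8}$ of all patterns.

Compare each pattern with the configuration in which the $R$ slots are zero. By (9), its likelihood ratio has second moment at most $e^{R/16}$. The Cauchy–Schwarz inequality, applied jointly to the pattern and the data, gives the bound $(e^{R/16}e^{-R/8})^{1/2}$. ∎

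The next lemma hides an atom from a prescribed set of moments, using a different magnitude for each moment.

**Lemma 2** (Matching at separate magnitudes). *Let $a>0$, $0<f\le1/4$ and $\mathcal J\subseteq\{1,\dots,J\}$. For $j\in\mathcal J$, let $z_j>0$ and $\alpha_j=f(4Ja/z_j)^{2j}$. Suppose $\sum_j\alpha_j\le1/4$. Then there are symmetric probability measures*

$$
\nu_0=\sum_{j\in\mathcal J}\gamma_j^++w_0\delta_0,\qquad
\nu_1=\frac f2(\delta_a+\delta_{-a})+\sum_{j\in\mathcal J}\gamma_j^-+w_1\delta_0,
$$

*where $w_0\ge3/4$ and each $\gamma_j^\pm$ is a non-negative measure on $[-z_j,z_j]$ of mass at most $\alpha_j$. Their moments of order $2j$ agree for $j\in\mathcal J$ and differ by $fa^{2j}$ for the other $j\le J$.*

*Proof.* Let $P$ be a polynomial of degree at most $2J$ with $|P|\le1$ on $[-1,1]$. Bernstein's growth inequality states that, for complex $z$,

$$
|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{2J}\le e^{2J|z|}.
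$$

Cauchy's estimate on $|z|=1/(2J)$ bounds the coefficient of $z^{2j}$ by $e(2J)^{2j}$.

By the Hahn–Banach and Riesz theorems, this coefficient is represented by a signed measure on $[-1,1]$ of total variation at most $e(2J)^{2j}$. We may symmetrize the measure. Its moment of order $2j$ is one, and all its other moments of orders $0,\dots,2J$ vanish. Its positive and negative parts therefore have equal mass, at most $(4J)^{2j}$.

Dilate these parts by $z_j$ and multiply them by $f(a/z_j)^{2j}$ to obtain $\gamma_j^\pm$. Their difference has moment $fa^{2j}$ at order $2j$ and zero at all other orders up to $2J$. Put the remaining mass at zero. ∎

**Proof of Theorem 1(b).** Assume $H(\beta)>0$, and choose $M$ and $y$ attaining (3).

*Reduction to a flat vector.* Divide the ordered absolute values of $y$ into blocks of sizes $1,2,4,\dots$. The triangle inequality gives $a>0$ and $S\ge1$ with

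$$
a\mathbf 1_S\preceq y,\qquad a\,\phi_M(\mathbf 1_S)\ge cH(\beta)/\ell . \tag{10}
$$

In particular, $a\mathbf 1_S\in K_M$, $a\le\sigma$, and $(S/D)a^{2j}\le u_{M,j}$ for all $j\ge1$. Below we first choose large constants $C_3,D_0$ and then a small constant $\epsilon$.

If $D\le D_0$, compare the zero array with the array in which one slot holds $\epsilon a$. Both belong to the model. By (9), their laws are within $0.01$ in total variation. Under the zero array, $\mathcal C$ therefore contains both with probability at least $1-2\delta-0.04>1/2$. Their distance is at least $\epsilon a\phi_M(\mathbf 1_S)/(C_0D_0)$, and $U$ is at least this large with probability greater than $1/2$. This proves the claim, so assume $D>D_0$.

*Choice of magnitudes.* Let $x_1\ge\dots\ge x_D$ be the ordered entries of $|\beta_M|\wedge\sigma$. For $j\le J$, let $S_j$ maximize $i\,x_i^{2j}$ over $i$, and put

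$$
z_j=x_{S_j},\qquad \pi_j=S_jz_j^{2j}/D .
$$

Since $x_i^{2j}\le D\pi_j/i$, we have $\mu_{M,j}\le J\pi_j$. Define

$$
\mathcal J=\{j\le J:\pi_j\ge\sigma^{2j}D^{-1/2}\},\qquad f=\min(C_3S/D,\ 1/4),\qquad a'=\epsilon aJ^{-3/2}.
$$

The hull constraints give, for $j\le J$,

$$
f(a')^{2j}\le2C_3(\epsilon/J)^{2j}\max(\pi_j,\ \sigma^{2j}D^{-1/2}). \tag{11}
$$

Apply Lemma 2 with $a'$ in place of $a$. Its hypothesis holds for small $\epsilon$, because (11) implies

$$
\alpha_j\le2C_3(4\epsilon)^{2j}S_j/D\qquad(j\in\mathcal J). \tag{12}
$$

For $h\in\{0,1\}$, let prior $h$ fill the slots independently with $\epsilon\xi$, where $\xi\sim\nu_h$. Since $|\xi|\le\min(\sigma,L)$, every outcome defines densities in $[1/2,3/2]$. Call values drawn from the $\gamma_j^\pm$ the *background*, and values drawn from $\pm a'$ the *spikes*.

*The priors are indistinguishable.* Let $\Delta^{(j)}$ be the difference of the $2j$th moments of $\nu_1$ and $\nu_0$. It vanishes for $j\in\mathcal J$. By (11), it is at most $2C_3\sigma^{2j}D^{-1/2}$ for the other $j\le J$. For $j>J$, its absolute value is at most $\sigma^{2j}$.

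Under prior 0, the likelihood ratio of a slot is at least $3/4$. Expanding (9), the chi-squared divergence for one slot is therefore at most

$$
2\sum_{j\ge1}\frac{(4\epsilon^2/\sigma^2)^{2j}}{(2j)!}\big(\Delta^{(j)}\big)^2
\le\frac{8C_3^2}{D}\sum_{j\le J}(2\epsilon)^{4j}+2\sum_{j>J}(2\epsilon)^{4j}
\le\frac{C\epsilon^4}{D}.
$$

There are at most $D$ independent slots. For small $\epsilon$, the two laws of the full data are thus within $0.01$ in total variation.

*The background is dominated by $\beta_M$.* By (12) and Markov's inequality, the probability that $\gamma_j^\pm$ fills more than $2^{-j}S_j$ entries is at most $4C_3(32\epsilon^2)^j$. Under either prior, none of these events occurs, with probability at least $0.99$.

In that case, for each $w\ge0$, the number of background entries exceeding $w$ in absolute value is at most

$$
\sum_{j\in\mathcal J:\,z_j>w}2^{-j}S_j\le\max_{j\in\mathcal J:\,z_j>w}S_j\le\#\{i:|\beta_{M,i}|>w\}.
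$$

This holds even before multiplication by $\epsilon$. The unscaled background is therefore dominated by $\beta_M$ and belongs to $K_M$.

*The alternative belongs to the model.* Under prior 1, the number $R$ of spike slots is binomial with mean $fD'\ge c\min(C_3S,D)$. Choose $C_3$ and $D_0$ so that, with probability at least $0.99$,

$$
\max(200,\ cS)\le R\le2C_3S .
$$

The unscaled spikes then occupy at most $4C_3S$ entries and have size at most $\epsilon a$. They form a vector in $\lceil4C_3\rceil\epsilon K_M\subseteq K_M$. Since $\epsilon\le1/2$, convexity shows that the scaled sum of spikes and background lies in $K_M$.

*Conclusion.* Under prior 1, the good events for the background and for $R$ hold together with probability at least $0.98$, and honesty applies on them. Condition on the background and the spike positions, and apply Lemma 1. With probability at least $0.96-\delta$,

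$$
\operatorname{diam}\mathcal C\ge c\,\epsilon a'\phi_M(\mathbf 1_S)\ge c\,\ell^{-5/2}H(\beta), \tag{13}
$$

where the last step uses (10). An honest bound $U$ satisfies the same inequality with at least this probability, because the norm of the array is at least $\epsilon a'\phi_M(\mathbf 1_R)/C_0$.

These events depend only on the procedure's output, so they have probability at least $0.95-\delta$ under prior 0. That prior gives mass at least $0.99$ to truths in $\mathcal Q$ with $\beta'\preceq\beta$. At one of these truths, the probability in the original sampling model is at least $0.93-\delta>1/2$. ∎

### S3: Proof of the nodewise result

**Proof of Theorem 2(a).** Use the centre of Section 3, and condition on (6). Put $V_A=k^{-1}\sum_i\eta_{iA}^2$. Recentring reduces a sum of squares, so $V_A\le C\ell^2d_A^2$.

At one node, $(k-1)/(2k)$ times the pair average with $j=1$ is unbiased for $V_A$. Divide the second part of the data into $\lceil C\ell\rceil$ pieces, compute this estimate on each, and let $\hat V_A$ be the median. As in S1, each estimate has standard deviation at most $C\ell^2\sigma^2/\sqrt k$. Chebyshev's and Hoeffding's inequalities show that, with probability at least $1-\delta/4$,

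$$
|\hat V_A-V_A|\le\zeta_M:=C\ell^2\sigma^2/\sqrt k
$$

at all nodes with $M\le\bar M$.

Let $\mathcal S_M=\{A:\hat V_A>2\zeta_M\}$. On this set, $\hat V_A$ and $V_A$ agree within a factor of two. Outside it,

$$
V_A\le C\ell^2\min(d_A^2,\ \sigma^2/\sqrt k).
$$

Use the third part of the data to estimate $W_M=|\mathcal A_M|^{-1}\sum_{A\notin\mathcal S_M}V_A$ without bias. The variance bound in S1 shows that, with probability at least $1-\delta/4$, all these estimates $\hat W_M$ have error at most $w_M=C\ell^{5/2}\sigma^2/\sqrt{kM}$.

Since $p\le2$, Jensen's inequality gives

$$
|\eta_M|_p\le\hat r_M:=\min\Big\{2LM^{-s},\ \big|(2\hat V\,\mathbf 1_{\mathcal S_M})^{1/2}\big|_p+(\hat W_M+w_M)_+^{1/2}\Big\}.
$$

Moreover,

$$
\max_{M\le\bar M}\min\{M^{-s},\ \sigma_M(kM)^{-1/4}\}\asymp(n\sqrt k)^{-2s/(4s+1)}. \tag{14}
$$

The preceding bounds therefore give $\hat r_M\le C\ell^{5/4}G(\beta)$. The ball about $\hat\beta$ of radius $C\{\sum_{M\le\bar M}\hat r_M+(nk)^{-1}\}$ has the required properties. ∎

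**Proof of Theorem 2(b).** It suffices to treat each term of $G$ separately. By Proposition 1 and (14), the last term is comparable to $H(0)$, so Theorem 1(b) applies to it. Fix a level for the other two, and write $N=|\mathcal A_M|$.

*The term $|d_M|_p$.* As in (10), there are $S$ nodes with $d_A\ge z$, where $z(S/N)^{1/p}\ge c|d_M|_p/\ell$ and $z\le\bar a$. Fill every slot of $\min(S,|\mathcal B'|)$ nodes with $\pm\epsilon z$, using independent signs. Every outcome has $d'\preceq d$, and the number $R$ of filled slots is comparable to $Sk$.

If $R\ge200$, Lemma 1 gives the claim. Otherwise $z(S/N)^{1/p}\le CzD^{-1/p}\le CH(0)$, because $z\mathbf 1_1\in\mathcal H_M(0)$.

*The term $|d_M\wedge\sigma_*|_2$, where $\sigma_*=k^{-1/4}\sigma$.* If $N$ is bounded, this term is at most a constant times the preceding one. We may therefore assume $N$ exceeds a large constant. The harmonic-sum argument in S2 gives $z\le\sigma_*$ and $S$ nodes with $d_A\ge z$ such that

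$$
z^2S/N\ge c\,|d_M\wedge\sigma_*|_2^2/\ell .
$$

Apply Lemma 2 with

$$
\mathcal J=\{1,\dots,J\},\qquad z_j=z,\qquad f=1/4,\qquad a=\epsilon z\sqrt{S/N}/J .
$$

Then $\sum_j\alpha_j\le C\epsilon^2S/N$. Under prior $h$, draw $\xi_A\sim\nu_h$ independently for $A\in\mathcal B'$. Fill the slots of that node with $\epsilon\xi_A$ times independent uniform signs. All outcomes belong to the Hölder model.

By (9), the inner product of the likelihood ratios of a node at $\xi$ and $\xi'$ is

$$
\cosh(4\epsilon^2\xi\xi'/\sigma^2)^{\lfloor k/2\rfloor}.
$$

The Taylor coefficients of $\cosh w$ are bounded by those of $e^{w^2/2}$. The coefficient of $(\xi\xi')^{2j}$ is thus at most $(4\epsilon^4/\sigma_*^4)^j$. The first $J$ even moments match and $|\xi|\le\sigma_*$, so the chi-squared divergence per node is at most

$$
2\sum_{j>J}(4\epsilon^4)^j\le C\epsilon^4/D .
$$

The two laws of the data are within $0.01$ in total variation.

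Under prior 0, at most $S$ nodes are non-zero with probability at least $0.99$, and then $d'\preceq d$. Under prior 1, at least $|\mathcal B'|/8$ nodes carry spikes with probability at least $0.99$, giving at least $\max(200,cD)$ spike slots. Lemma 1 forces a diameter of at least $ca$. The final paragraph of S2 transfers this bound to a truth with $d'\preceq d$. Finally, $a\ge c\ell^{-3/2}|d_M\wedge\sigma_*|_2$. ∎

### S4: Derivation of the explicit rates

**Proof of Proposition 1.** Consider either the empirical distribution of $|y|$ for $y$ in the hull, or the distribution $f\delta_a+(1-f)\delta_0$ of a feasible pair. It is supported on $[0,\bar a]$, so its $2j$th moment is at most $v_j$. Hölder's inequality between orders $2m-2$ and $2m$ gives the upper bound $V$.

For the lower bound, $(u_j)$ is a moment sequence, so the ratios $u_j/u_{j-1}$ are non-decreasing. It follows that

$$
v_j/v_{j-1}=\min(u_j/u_{j-1},\ \bar a^2),
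$$

and $(v_j)$ is log-convex.

Put $a^2=v_m/v_{m-1}\le\bar a^2$ and $f=v_{m-1}/a^{2m-2}$. The geometric sequence $fa^{2j}$ agrees with $v_j$ at two consecutive indices. By log-convexity, $fa^{2j}\le v_j\le u_j$ for every $j\ge0$. Also $fa^p=V$, and

$$
D^{-1/2}\le v_{m-1}/\bar a^{2m-2}\le f\le2 .
$$

Thus $S=\lfloor D\min(f,1)\rfloor$ is at least $fD/4$. The vector $a\mathbf 1_S$ belongs to the hull, the pair $(a,S/D)$ is feasible, and both attain at least $V/4$. ∎

**Proof of Corollary 1.** Thresholding $\hat U$ gives

$$
r_p(b)\le b+C\Big\{\ell^{5/2}\sup_{\Delta_p\le b}H(\beta)+(nk)^{-1}\Big\}.
$$

Conversely, a test at separation $r$ gives an honest bound, equal to $r$ on acceptance and to infinity on rejection. By Theorem 1(b) and (2), $r_p(b)\ge c\ell^{-5/2}H(\beta)$ whenever $\beta$ is supported on one level, with $\beta_M\in K_M$ and $|\beta_M|_p\le cb$.

*Lower bounds.* Take the largest level with $\sigma\le LM^{-s}$. There $\bar a=\sigma\asymp\rho$ and $v_j=u_j$. Let $\beta_M$ have $\lfloor D/2\rfloor$ entries equal to $cb$ and $\lfloor(D/2)(b/\rho)^p\rfloor$ entries equal to $c\rho$, with all others zero and $c$ small. Then

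$$
u_{m-1}\ge c'b^{2m-2},\qquad u_m\ge c'b^p\rho^{2m-p},
$$

where the term $\sigma^{2m}D^{-1/2}$ absorbs the rounding. Proposition 1 gives $H(\beta)\ge c''b^{1-\omega(p)}\rho^{\omega(p)}$. For $p\le2$, taking $\beta=0$ also gives the rate in (14).

*Upper bounds.* At every level, $\bar a\le C\rho$. If $\Delta_p\le b$, then (2) implies

$$
\mu_{M,m-1}\le Cb^{2m-2},\qquad \mu_{M,m}\le Cb^p\rho^{2m-p},
$$

with the convention $\mu_{M,0}=1$. For $p\le2$, the result follows from (14) and

$$
v_1\le\min(2\bar a^2,\ Cb^p\rho^{2-p}+\sigma^2D^{-1/2}).
$$

Now suppose $b\ge n^{-1/2}$ and $k\ge n^{m/s}$. Levels with $LM^{-s}\le b$ contribute at most $b$ to $H$. At the other levels, $M\le Cn^{1/(2s)}$ and $\sigma^2\le Mb^2$. Hence $\sigma^{2j}D^{-1/2}\le Cb^{2j}$ for $j\le m$. The two moment bounds above then hold for $u_{m-1}$ and $u_m$ as well. Proposition 1 gives $H(\beta)\le Cb^{1-\omega(p)}\rho^{\omega(p)}$. ∎

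**Proof of Corollary 2.** By Theorem 1, it suffices to evaluate $H$ at the array whose entries at level $M$ all equal $M^{-t}$. In both cases of the corollary, $\sigma^2=M/n$ and $D\asymp n^\kappa M$. By Proposition 1, $H$ is comparable to the supremum of $af^{1/p}$ over $M\le\bar M$, $a\le\min(M^{-s},\sigma)$ and $f\le1$, subject to

$$
fa^{2j}\le\max\big\{(M^{-t}\wedge\sigma)^{2j},\ \sigma^{2j}(n^\kappa M)^{-1/2}\big\}\qquad(j\ge1). \tag{15}
$$

Put $N=n^{1/(2t+1)}$ and $r=N^{-t}$, and write $M=N^{1+y}$ and $a=rN^z$. Then

$$
\sigma=rN^{y/2},\qquad M^{-t}=rN^{-ty},\qquad M^{-s}=rN^{t-s-sy}.
$$

Suppose some admissible triple has $af^{1/p}>r$. Then $y\ge2z>0$. Decrease $f$ to $N^{-pz}$, which makes (15) strict. Let $i\ge0$ be the largest integer with $fa^{2i}\le M^{-2it}$. It exists because $a>M^{-t}$. The point $(y,z)$ lies in the triangle

$$
y\ge0,\qquad 2ity\le(p-2i)z,\qquad 0\le z\le y/2,\qquad z+sy\le t-s, \tag{16}
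$$

which forces $2i(2t+1)\le p$. At $j=i+1$, the second term of (15) must be the larger one. Taking logarithms gives

$$
1+(2t+1)\kappa<(2i+1)y+(2p-4i-4)z. \tag{17}
$$

The right side is linear, so its maximum over (16) occurs at a vertex. At the non-zero vertex with $z=y/2$, it equals $2(p-1)(t-s)/(2s+1)$. The other non-zero vertex is

$$
(y,z)=\frac{t-s}{s(p-2i)+2it}\,(p-2i,\ 2it),
$$

where it equals $t-s$ times the $i$th term in $\Gamma$. The two vertices coincide when $2i(2t+1)=p$. Thus (17) contradicts (5), and (5) implies $H\le Cr$.

Conversely, suppose (5) fails. Then (17) holds at an interior point of (16) for some $i$ with $2i(2t+1)<p$. Take $f=N^{-pz+\varepsilon'}$ for a small $\varepsilon'>0$, and round $M$ to an available level. For large $n$, the strict inequalities give $M\le\bar M$, $a\le\min(M^{-s},\sigma)$, $f\le1$ and

$$
fa^{2i}\le M^{-2it},\qquad fa^{2i+2}\le\sigma^{2i+2}(n^\kappa M)^{-1/2}.
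$$

Since $M^{-t}\le a\le\sigma$, the first inequality implies (15) for $j\le i$, and the second implies it for $j>i$. Hence $H\ge crN^{\varepsilon'/p}$. Theorem 1(b) completes the proof. ∎
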